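# How Much Can an Exact Method Gain in Assortment Optimization under the Nested Logit Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much revenue an exact method for unconstrained nested logit assortment optimization can add to the two sorting heuristics of Davis, Gallego and Topaloglu. For assortments sorted by revenue, we determine how high the optimum can be, given the heuristic value, a bound on the revenues and the range of the dissimilarity parameters. The matching examples also defeat every collection of subexponentially many assortments chosen without seeing the preference weights. For assortments sorted by both weight and revenue, we prove that the gain is at most 1% when all dissimilarity parameters are at most one, and that it can exceed 0.92%. This case is NP-hard, and the guarantee of Davis et al. is a factor of 2. For arbitrary dissimilarity parameters, the worst-case factor of the second heuristic is exactly 2. Our bounds also show that the largest gains reported in the working paper of Alfandari, Hassanzadeh and Ljubić cannot be gains over the best sorted-by-revenue assortment.

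*Keywords:* revenue management, assortment optimization, nested logit, fractional programming, worst-case analysis.

## 1. Introduction

A retailer who chooses an assortment trades the sales of each product against the demand it takes from the others. Under the nested logit model, a customer picks a group of products, called a nest, and then a product in that group. Finding the best assortment is NP-hard in general, so one must choose between a sorting heuristic and an exact search that may take exponential time. We determine how much revenue can depend on this choice.

### 1.1. Problem definition

Each nest $i\in M$ has at most $n$ products, a dissimilarity parameter $\gamma_i>0$ and a no-purchase weight $v_{i0}\ge0$. Its product $k$ has revenue $r_{ik}\ge0$ and preference weight $v_{ik}>0$. We assume that some revenue is positive. For an assortment $S$ in nest $i$, let
$$V_i(S)=v_{i0}+\sum_{k\in S}v_{ik},\qquad W_i(S)=\sum_{k\in S}r_{ik}v_{ik}.$$
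With an outside weight $V_0>0$, the expected revenue is
$$\Pi\big((S_i)_{i\in M}\big)=\frac{\sum_i V_i(S_i)^{\gamma_i-1}W_i(S_i)}{V_0+\sum_iV_i(S_i)^{\gamma_i}},$$
where a nest with $V_i(S_i)=0$ contributes nothing. Let $Z$ be the maximum of $\Pi$ over all assortments.

We consider two collections of *candidate* assortments, both from [3]. Ties are broken by product index.

- The *sorted-by-revenue* collection $\mathcal R_i$ contains the set of the $k$ highest-revenue products, for each $k\ge0$.
- The *doubly sorted* collection $\mathcal D_i$ contains the set of the $k$ highest-revenue products among the $j$ lightest, for each $j\ge k\ge0$.

Let $Z_R\le Z_D$ be the best revenues obtained by choosing one candidate per nest. Each is the value of a linear program, with $O(n)$ and $O(n^2)$ constraints per nest respectively [3].

We write $\kappa$ for the largest ratio of two product weights in a nest, and $\rho$ for the largest ratio of two revenues in a nest. For $\gamma\ne1$, let
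$$\beta(\gamma)=|\gamma-1|\,\gamma^{\gamma/(1-\gamma)}.$$

### 1.2. Motivation and main contribution

Alfandari, Hassanzadeh and Ljubić [1] compute $Z$ by dichotomic search between the sorted-by-revenue value and the largest revenue. They evaluate their method by its gain over the lower end of this interval, and report average gains of up to 63%. This raises two questions: how much of the interval can contain the optimum, and how large can the gain be?

We answer both.

1. We find the smallest valid upper end of the interval as a function of its two present ends and the range of the $\gamma_i$ (Theorems 1 and 2). Adding subexponentially many candidates that ignore the weights does not lower it.
2. If all $\gamma_i\le1$, then $Z\le1.01\,Z_D$. We give a formula for the worst case at each $\gamma$, and examples with $Z>1.0092\,Z_D$ (Theorem 3 and Proposition 3).
3. If every nest has $\gamma_i\ge1$ or $v_{i0}=0$, we find the worst case of $Z/Z_D$, and that of $Z/Z_R$ in terms of $\rho$ or of large $\kappa$ (Theorem 4).
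4. Every instance satisfies $Z\le2Z_D$, and the factor 2 is best possible (Theorem 5).

Section 2 reduces these questions to a single nest. Section 3 treats sorting by revenue, and Section 4 brings in the weights. Section 5 revisits the experiments of [1], and Section 6 concludes.

### 1.3. Related literature

Davis et al. [3] show that $Z=Z_R$ if all $\gamma_i\le1$ and all $v_{i0}=0$, and that dropping either condition makes the problem NP-hard. Table 1 compares their guarantees with ours. Their guarantees for $\mathcal D_i$ also use all single products as candidates, which our upper bounds do not need. We take from their work the scaling certificate in Proposition 1 and the use of a fractional knapsack in Proposition 2.

*Table 1: Bounds on the ratio of optimal to heuristic revenue.*

| Setting | Collection | Davis et al. [3] | Worst case found here |
|---|---|---|---|
| $\gamma\le\gamma_i\le1$ | $\mathcal R$ | – | $1+\beta(\gamma)$ |
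| $\gamma_i=\gamma>1$ | $\mathcal R$ | $\rho$ and $2\kappa$, if all $v_{i0}=0$ | $\sim(\beta(\gamma)\rho)^{1-1/\gamma}$ and $\sim(\beta(\gamma)\kappa)^{1-1/\gamma}$ |
| $\gamma_i\le1$ | $\mathcal D$ | $2$ | in $(1.0092,\,1.01]$ |
| arbitrary | $\mathcal D$ | $2\kappa$ | $2$ |

The closest later work is by Kunnumkal [7]. He obtains guarantees that scale with the dissimilarity parameters from a continuous relaxation, and also treats cardinality constraints. We know that work only through its abstracts and cannot compare formulas. Wherever our bounds are tight, however, no bound for the same collection in the same parameters can be smaller.

Berbeglia and Joret [2] give a tight analysis of revenue ordering for regular choice models, with one threshold for all products rather than one per nest. Approximation schemes appear in [3, 4, 9], and a recent exact method in [8]. Our lower bounds concern candidate collections and do not conflict with those schemes.

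## 2. Fractional programming framework

### 2.1. Decomposition by nest

Following [1, 3, 5], define
$$\varphi_i(S,\lambda)=V_i(S)^{\gamma_i-1}\big(W_i(S)-\lambda V_i(S)\big),$$
with value zero when $V_i(S)=0$. Given candidate collections and a number $L$, let $g_i$ be the maximum of $\varphi_i(\cdot,L)$ over the candidates of nest $i$.

**Proposition 1** ([3]). *The best revenue of the candidates is $L$ if and only if $\sum_ig_i=LV_0$. In that case, if $cL\le\lambda$ and*
$$\varphi_i(S,\lambda)\le c\,g_i\quad\text{for all } i \text{ and } S,\tag{1}$$
*then $Z\le\lambda$.*

*Proof.* The quantity $\sum_i\varphi_i(S_i,\lambda)-\lambda V_0$ has the sign of $\Pi-\lambda$. Maximizing over the candidates with $\lambda=L$ gives the first claim. Under (1), the quantity is at most $(cL-\lambda)V_0\le0$. □

From now on, $L$ is the value of the heuristic under study, and we drop the index $i$ when possible. Multiplying all weights of a nest by $t$ multiplies both sides of (1) by $t^\gamma$. When checking (1) for a nonempty $S$, we may therefore assume $V(S)=1$.

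### 2.2. Critical assortments

Call $S$ *critical* if $\varphi(S,L)>g$. The empty set is a candidate, so it is never critical. A *prefix* of a set $J$ consists of its $k$ highest-revenue products, for some $k\ge0$.

**Proposition 2.** *Let $\emptyset\ne S\subseteq J$, and suppose that every prefix of $J$ is a candidate. Take the two consecutive prefixes whose values of $V$ satisfy $y<V(S)\le z$. Let $r$ be the revenue of the product by which they differ, and let $W=a+rV$ be the line through them. Then*
$$a\ge-rv_0,\qquad W(S)\le a+rV(S).$$
*If $S$ is critical, then $r<L$, $(\gamma-1)a>0$ and $0<y<V(S)<z$.*

*Proof.* We have $a=\sum_k(r_k-r)v_k-rv_0$, where the sum is over the shorter prefix. Its terms are nonnegative, and this prefix maximizes $W-rV$ over subsets of $J$. This gives both inequalities.

Put $\psi(V)=V^{\gamma-1}(a-(L-r)V)$. Then
$$\psi(y)\le g,\qquad\psi(z)\le g,\qquad\varphi(S,L)\le\psi(V(S)).\tag{2}$$
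If $y=0$, then $a=0$ and $\psi$ extends continuously by $\psi(0)=0$.

The derivative $\psi'$ has the sign of $(\gamma-1)a-\gamma(L-r)V$. If $r\ge L$, this expression is nondecreasing in $V$, so $\psi$ attains its maximum on $[y,z]$ at an endpoint. If $r<L$ and $(\gamma-1)a\le0$, then $\psi$ is nonincreasing. In both cases $S$ is not critical. Finally, $a\ne0$ implies $y>0$, and (2) excludes $V(S)=z$ for critical $S$. □

## 3. Sorted-by-revenue assortments

### 3.1. The range of the optimum

Fix $0<\gamma_-\le1\le\gamma_+$ with $\gamma_-<\gamma_+$. Define
$$\Phi_+(t)=\max_{s\ge1}s^{\gamma_+-1}(1-ts)\quad(0<t\le1),\qquad \Phi_-(t)=\min_{s\ge1}s^{\gamma_--1}(1+ts)\quad(t>0).$$
Differentiation gives
$$\Phi_\pm(t)=\begin{cases}(\beta(\gamma_\pm)/t)^{\gamma_\pm-1}&\text{if } t\le|\gamma_\pm-1|/\gamma_\pm,\\ 1\mp t&\text{otherwise.}\end{cases}$$
Both functions are continuous. The first decreases strictly to $\Phi_+(1)=0$, the second increases strictly, and $\Phi_+(0^+)>\Phi_-(0^+)$. Hence, for $0<L<U$, there is a unique $\Delta=\Delta(L,U)\in(0,U-L)$ with
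$$\Phi_+\!\Big(\frac{\Delta}{U-L}\Big)=\Phi_-\!\Big(\frac{\Delta}{L}\Big).\tag{3}$$

**Theorem 1.** *Suppose that all $\gamma_i\in[\gamma_-,\gamma_+]$, all revenues are at most $U$, and $Z_R=L$. Then $Z\le L+\Delta(L,U)$.*

*Proof.* Let $c>0$ be the common value in (3). Taking $s=1$ in $\Phi_-$ gives $cL\le L+\Delta$. For $\gamma\in[\gamma_-,\gamma_+]$ we have
$$s^{\gamma-1}(h-\Delta s)\le ch\qquad\text{for all } s\ge1,\ -L\le h\le U-L.\tag{4}$$
Indeed, (4) is affine in $h$. At $h=-L$ it follows from the definition of $\Phi_-$. At $h=U-L$ it follows from that of $\Phi_+$, or is trivial because the left side is negative.

We verify (1) with $\lambda=L+\Delta$. The candidate $P=\{k:r_k\ge L\}$ maximizes $W-LV$. If $V(P)=0$, then $\varphi(S,\lambda)\le0\le cg$ for every $S$. Assume $V(P)>0$.

Suppose $V(S)\le V(P)$. Then either $S$ is empty or Proposition 2, applied to all products, has $r\ge L$. So $S$ is not critical. Inequality (4) with $s=1$ and $h=W(S)/V(S)-L$ gives
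$$\varphi(S,\lambda)\le c\,\varphi(S,L)\le cg,$$
which also holds when $V(S)=0$.

Otherwise, put $s=V(S)/V(P)$ and $h=W(P)/V(P)-L$. Since $W(S)-LV(S)\le hV(P)$,
$$\varphi(S,\lambda)\le V(P)^\gamma s^{\gamma-1}(h-\Delta s)\le c\,V(P)^\gamma h=c\,\varphi(P,L)\le cg.\qquad\square$$

**Remark 1.** Theorem 1 extends to arbitrary constraints within each nest, provided the candidates are feasible and include a maximizer of $W-uV$ for every $u>0$. Let $P$ be the maximizer for $u=L$. The vertices to its left on the upper hull of the points $(V,W)$ are candidates, and the edges between them have slope at least $L$. The proof uses nothing else. Under cardinality constraints, $O(n^2)$ such candidates suffice [6].

### 3.2. A matching lower bound

The construction hides useful light products among very heavy ones of almost the same revenue.

**Theorem 2.** *Let $0<L<U$ and $\varepsilon>0$. There is $\eta>0$ such that, for all large $n$, one can assign revenues at most $U$ to two nests with parameters $\gamma_+$ and $\gamma_-$ so that the following holds. For any collections $\mathcal A_i\supseteq\mathcal R_i$ of size at most $2^{\eta n}$, there are weights for which their best revenue is exactly $L$, while*
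$$Z>L+\Delta(L,U)-\varepsilon.$$
*In particular, Theorem 1 is tight for all $L$, $U$, $\gamma_-$ and $\gamma_+$.*

*Proof.* Assume $\varepsilon<\Delta$. Put $\Delta'=\Delta-\varepsilon$ and $\lambda=L+\Delta'$. With $c$ as above,
$$\Phi_+(\Delta'/(U-L))>c>\Phi_-(\Delta'/L).$$
Hence there are $s_1,s_2>1$ such that, for all small $\zeta,\xi>0$,
$$\begin{aligned}
f_1&:=s_1^{\gamma_+-1}\big(U-L-(\Delta'+2\zeta)s_1\big)>c\,(1+\xi s_1)^{\gamma_+-1}(U-L),\\
f_2&:=-s_2^{\gamma_--1}\big(L+(\Delta'+2\zeta)s_2\big)>-c\,(1+\xi s_2)^{\gamma_--1}L.
\end{aligned}$$
Fix such $\zeta<L/2$ and $\xi$, and let $\eta=\xi/3$.

*Revenues.* Product 1 of nest 1, the *anchor*, has revenue $U$. All other products have distinct revenues in $[L-2\zeta,L-\zeta]$.

*Weights.* Let $t=\lfloor(n-1)/2\rfloor$, and draw a uniform $t$-subset $T$ of $\{2,\dots,n\}$. A fixed set of more than $\xi t$ elements lies in $T$ with probability at most $2^{-\xi t}$. For large $n$, a union bound gives a $T$ such that every candidate $S$ with $S\setminus\{1\}\subseteq T$ has $|S\cap T|\le\xi t$.

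Set $v_{10}=0$ and $v_{20}=1$. Give the anchor weight 1, and give each product of $T$ in nest $i$ weight $(s_i-1)/t$. All remaining products receive a large weight $X$.

An assortment with a product of weight $X$ has $\varphi_i(S,L)\le V^{\gamma_i-1}(U-\zeta V)$ with $V\ge X$. For large $X$, it does not attain $g_i$. Every other candidate has $V\le1+\xi s_i$. Moreover, $W-LV$ is at most $U-L$ in nest 1 and at most $-L$ in nest 2. The anchor alone is a candidate, so
$$0<g_1\le(1+\xi s_1)^{\gamma_+-1}(U-L),\qquad g_2\le-(1+\xi s_2)^{\gamma_--1}L<0.$$
Thus $f_1/g_1>c$ and $f_2/|g_2|>-c$. Direct substitution gives $\varphi_1(T\cup\{1\},\lambda)\ge f_1$ and $\varphi_2(T,\lambda)\ge f_2$.

*Scaling.* Set $V_0=1$. Rescale the weights of each nest so that $g_1$ becomes $\Omega+L$ and $g_2$ becomes $-\Omega$. By Proposition 1, the best revenue of the candidates is $L$. The values $\varphi_i(\cdot,\lambda)$ of the two assortments above now sum to at least
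$$(\Omega+L)\frac{f_1}{g_1}+\Omega\frac{f_2}{|g_2|},$$
where the ratios are those before scaling. This exceeds $\lambda V_0$ for large $\Omega$, so $Z>\lambda$. □

**Corollary 1.**

*(i) If all $\gamma_i\in[\gamma,1]$ with $\gamma<1$, then $Z\le(1+\beta(\gamma))Z_R$. The constant is best possible.*

*(ii) If all $\gamma_i\in[1,\gamma]$ with $\gamma>1$, and all revenues are at most $U$, then $Z\le Z_R+\beta(\gamma)(U-Z_R)$.*

*Proof.* In (i), the left side of (3) is below $1=\Phi_-(\beta(\gamma))$ and tends to 1 as $U\to\infty$. In (ii), the right side exceeds $1=\Phi_+(\beta(\gamma))$. Apply Theorems 1 and 2. □

For example, the gain over $Z_R$ is at most 25% when all $\gamma_i\in[1/2,1]$.

Mixing the two kinds of nest can be worse than either kind alone. For $U=2L$, the worst gains on the ranges $[1/2,1]$, $[1,3/2]$ and $[1/2,3/2]$ are about 17.2%, 11.8% and 19.2%.

## 4. Subproblem analysis with preference weights

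For the collection $\mathcal D$, we apply Proposition 2 with $J$ the shortest initial segment of the weight order that contains $S$. No product of $J$ is heavier than the heaviest product of $S$, so
$$z-y\le V(S)-v_0.\tag{5}$$

### 4.1. Competitive products ($\gamma\le1$)

For $0<y<1<z<1+y$, let $x=1+y-z\in(0,y)$. Let $\ell$ be the affine function that agrees with $V^{1-\gamma}$ at $y$ and $z$. Define
$$\omega=\frac{1-\ell(1)}{\ell(x)},\qquad\delta(\gamma)=\sup_{y,z}\,x\omega.\tag{6}$$
By concavity, $\ell(0)>0$ and $\omega\ge0$. Also $\delta(1)=0$.

**Theorem 3.** *If all $\gamma_i\le1$, then $Z\le(1+\max_i\delta(\gamma_i))Z_D$. For each $\gamma\in(0,1)$, the supremum of $Z/Z_D$ over instances with all $\gamma_i=\gamma$ equals $1+\delta(\gamma)$.*

*Proof.* Scale the revenues so that $L=1$. We verify (1) with $c=1$. Only critical sets need attention, and we may take $V(S)=1$.

By Proposition 2, we have $\gamma<1$, $r<1$ and $-rv_0\le a<0$. By (5), $x=1+y-z\ge v_0>0$, so $(y,z)$ is admissible in (6). Put
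$$h(V)=(1-r)V-a,\qquad m=-g.$$
Then $h(x)\le(1-r)x+rv_0\le x$. Since $S$ is critical, (2) gives $m>h(1)>0$. It also gives $h\ge m\ell$ at $y$ and $z$, and hence on $[y,z]$.

Because $\ell(y)/y=y^{-\gamma}\ge1$ and $\ell$ is increasing,
$$1-\ell(1)\le\frac{\ell(y)}y-\ell(1)=\ell(0)\frac{1-y}y\le\ell(x)\frac{1-y}y.$$
Thus $1/(1+\omega)\ge y$, and the point $(1+\omega x)/(1+\omega)$ lies in $[y,1]$. Evaluating $h\ge m\ell$ there yields
$$h(1)+\omega h(x)\ge m\big(\ell(1)+\omega\ell(x)\big)=m.$$
Therefore
$$\varphi(S,1+\delta(\gamma))\le-h(1)-\omega x\le-m=g,$$
which proves the upper bound.

For the lower bound, fix an admissible $(y,z)$ and put $m=x/\ell(x)$. Then $m\ell(V)=rx+(1-r)V$ for some $r\in(0,1)$. Take a nest with $v_0=x$ and two products of revenue $r$, with weights $y-x$ and $1-x$. Every assortment satisfies
$$\varphi(S,1)=-mV^{\gamma-1}\ell(V).$$
The candidates $\emptyset$, $\{1\}$ and $\{1,2\}$ have $V=x$, $y$ and $z$. Since $\ell(x)\ge x^{1-\gamma}$, we get $g=-m$.

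Let $V_0=\zeta$. Add a nest with no-purchase weight zero and one product, of weight $\zeta^{1/\gamma}$ and revenue $2+m/\zeta$. Its value of $g$ is $m+\zeta$, so $Z_D=1$. Offering this product together with product 2 of the first nest earns
$$\frac{r(1-x)+m+2\zeta}{1+2\zeta}\ \longrightarrow\ 1+m(1-\ell(1))=1+x\omega\qquad(\zeta\to0).$$
A small increase in the revenue of product 1 removes the tie. □

**Proposition 3.** *We have $\delta(\gamma)\le1/100$ for all $\gamma\in(0,1]$, and $\delta(1/3)>0.0092$.*

*Proof.* See Appendix A. □

Thus no method can gain more than 1% over doubly sorted assortments when all $\gamma_i\le1$, whatever the revenues, weights and no-purchase options.

**Remark 2.** The example changes little if single products are also candidates, as in [3]. Put $b=x\omega/(1+\omega)$ and $m=(x-b)/\ell(x)$, and let $1-r$ be the slope of $m\ell$. Add to the first nest a product of vanishing weight whose revenue times weight is $b$. It comes first in both orders.

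In the limit, $V-W$ equals $m\ell(V)$ for assortments containing it and $m\ell(V)+b$ for the others. Since $m\ell(1)+b=m$, we still have $g=-m$, and the gain tends to $b$. For the example in Appendix A, $b>0.0088$.

### 4.2. Possibly synergistic products ($\gamma>1$)

For $\gamma>1$ and $0<y<z$, define
$$k_\gamma(y,z)=\frac{z^\gamma-y^\gamma}{z^{\gamma-1}-y^{\gamma-1}+(z-y)(yz)^{\gamma-1}},$$
$$\sigma(\gamma)=\sup_{0<y<1}k_\gamma(y,1+y),\qquad K(\gamma,\kappa)=\max_{y>0}k_\gamma\big(y,(1+\kappa)y\big).$$
Let $A=((1+\kappa)^\gamma-1)/((1+\kappa)^{\gamma-1}-1)$. Differentiation shows that the last maximum is attained at $y^*=((\gamma-1)(A-1))^{-1/\gamma}$, and that
$$K(\gamma,\kappa)=\frac{\beta(\gamma)^{1-1/\gamma}A}{(A-1)^{1/\gamma}}\sim(\beta(\gamma)\kappa)^{1-1/\gamma}\qquad(\kappa\to\infty).$$
This is a constant of Kantorovich type, familiar from reverse Hölder inequalities.

**Theorem 4.** *Suppose that every nest has $\gamma_i\ge1$ or $v_{i0}=0$, and that $\gamma=\max_i\gamma_i>1$. With maxima taken over the nests with $\gamma_i>1$:*

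*(i) $Z\le\max_i\sigma(\gamma_i)\,Z_D$.*

*(ii) $Z\le\max_iK(\gamma_i,\kappa)\,Z_R$.*

*(iii) If revenues are positive and $\rho>1$, then $Z\le\alpha Z_R$, where $\alpha>1$ solves*
$$\alpha(\alpha-1)^{\gamma-1}=(\beta(\gamma)(\rho-1))^{\gamma-1}.$$

*For each $\gamma>1$, the constants in (i) and (iii) are best possible, and so is that in (ii) for all sufficiently large $\kappa$.*

*Proof.* In each part, let $\alpha$ be the claimed factor. We verify (1) with $c=\alpha$ and $\lambda=\alpha L$. Since $\varphi(S,\alpha L)\le\alpha\varphi(S,L)$, only critical sets matter.

If $v_0=0$, then $a\ge0$ in Proposition 2. A critical set therefore lies in a nest with $\gamma_i>1$, and has $a>0$ and $r<L$. For (i) and (ii), write $\gamma$ for the parameter of this nest and take $V(S)=1$.

Choose $p\in(0,1)$ with $py^\gamma+(1-p)z^\gamma=1$. Then
$$py^{\gamma-1}+(1-p)z^{\gamma-1}=1/k_\gamma(y,z).$$
This is the value at 1 of the secant of the concave function $t^{1-1/\gamma}$ on $[y^\gamma,z^\gamma]$. Hence $k_\gamma(y,z)$ is at least 1 and increases with $z$. Averaging the first two inequalities in (2) gives
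$$g\ge a/k_\gamma(y,z)-(L-r).$$
If $k_\gamma(y,z)\le\alpha$, it follows that $\alpha g\ge a+r-\alpha L\ge\varphi(S,\alpha L)$.

In (i), inequality (5) gives $z\le1+y$. In (ii), $a>0$ forces the shorter prefix to be nonempty, so $z\le(1+\kappa)y$. In both cases $k_\gamma(y,z)\le\alpha$, as required.

In (iii), $r<L$ shows that all revenues in the nest are at most $\rho L$. Apply the proof of Theorem 1 to this nest with $\gamma_-=1$, $\gamma_+=\max_i\gamma_i$ and $U=\rho L$. Equation (3) gives $c=1+\Delta/L=\alpha$. Tightness follows from Theorem 2 by letting $U$ increase to $\rho L$, since its instances have revenue ratio at most $U/(L-2\zeta)$.

For tightness in (i) and (ii), fix $y<1<z$ and put
$$a=\frac{z^\gamma-y^\gamma}{z^{\gamma-1}-y^{\gamma-1}}.$$
The unimodal function $\psi(V)=V^{\gamma-1}(a-V)$ then has $\psi(y)=\psi(z)>0$. Take one nest with $v_0=0$, and set $V_0=\psi(y)$. Product 1 has $r_1v_1=a$, and products 2 and 3 have revenue zero.

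If the candidates avoid $V\in(y,z)$ and one has $V=y$, the heuristic value is 1 by Proposition 1. If also $v_1+v_3=1$, the set $\{1,3\}$ earns $a/(1+V_0)=k_\gamma(y,z)$.

For (i), use weights $\zeta$, $y-\zeta$ and $1-\zeta$, with $z=1+y-\zeta$ and $\zeta\to0$. The two orders agree, so $\mathcal D=\mathcal R$.

For (ii), use weights $y^*$, $\kappa y^*$ and $1-y^*$, with $y=y^*$ and $z=(1+\kappa)y^*$. For large $\kappa$ we have $1/(1+\kappa)<y^*\le1/2$, so the weight ratio is $\kappa$. □

For $\gamma=2$, the three constants are
$$\frac2{\sqrt3},\qquad\frac{\kappa+2}{2\sqrt{\kappa+1}},\qquad\frac{1+\sqrt\rho}2.$$

**Theorem 5.** *Every instance satisfies $Z\le2Z_D$. No smaller constant is valid for all dissimilarity parameters.*

*Proof.* We verify (1) with $c=1$ and $\lambda=2L$. Let $S$ be critical with $V(S)=1$, and put $f=W(S)-2L$. By (5), $z\le2$. The longer prefix has $W\ge W(S)$, so $g\ge z^{\gamma-1}f$. This proves $g\ge f$ whenever $(\gamma-1)f\ge0$.

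If $\gamma<1$, then $a<0$ and $r<L$, so $f<0$ and we are done. The remaining case is $\gamma>1$ and $f<0$. There,
$$g\ge y^{\gamma-1}\big(a-(L-r)y\big)\ge y^{\gamma-1}f\ge f.$$

Finally, $k_\gamma(y,1+y)\to1+y$ as $\gamma\to\infty$, for each $y<1$. The examples for Theorem 4(i) therefore have ratios arbitrarily close to 2. □

## 5. Consequences for numerical experiments

The dichotomic search of [1] can start with upper end $Z_R+\Delta(Z_R,U)$ instead of $U$. If all $\gamma_i\le1$, it can start from the interval $[Z_D,\,1.01Z_D]$.

The bounds also give a test of reported gains. The generator of [1] produces revenues of at most $U=3000$. Corollary 1(ii) is linear in $Z$ and $Z_R$, so it applies to averages over instances. Table 2 applies it to six rows with $v_{i0}=0$ from Tables 2 and 3 of the working paper.

*Table 2: Reported objective values and the bound of Corollary 1(ii). Bounds are rounded up.*

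| $n$ | Range of $\gamma_i$ | Reported heuristic | Implied bound on $Z$ | Reported optimum |
|---|---|---|---|---|
| 10 | $[1,2]$ | 1499.06 | 1875 | 2056.39 |
| 10 | $[1.5,2.5]$ | 1464.43 | 1965 | 2278.88 |
| 10 | $[2,3]$ | 1470.56 | 2060 | 2215.23 |
| 25 | $[1,2]$ | 1874.94 | 2157 | 2278.07 |
| 25 | $[1.5,2.5]$ | 1941.86 | 2287 | 2432.01 |
| 25 | $[2,3]$ | 1881.56 | 2313 | 2493.86 |

Every row violates the bound, including the second, which is the source of the 63% figure. For the stated generator, the two reported columns cannot be $Z_R$ and $Z$.

A likely explanation is that the linear program (7)–(9), as printed in [1], omits the empty assortment and so cannot close a nest. We have not seen the code or checked the tables of the journal version. The observation concerns the benchmark, and does not call the exact algorithm into question.

## 6. Conclusion

We have determined how far the optimum can lie above the best sorted-by-revenue assortment, and shown that subexponentially many further candidates do not help unless they use the weights. Sorting by weight as well leaves at most 1% to gain when all dissimilarity parameters are at most one, and at most a factor of 2 in general.

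Two questions remain. We have located $\sup_\gamma\delta(\gamma)$ only within $(0.0092,\,0.01]$. We also do not know the exact worst case of $Z/Z_D$ for a bounded range of parameters on both sides of one, when customers can leave a nest without buying.

## Appendix A.

**Proof of Proposition 3.**

*Lower bound.* For $\gamma=1/3$, $y=s^3$ and $z=t^3$, the secant is
$$\ell(V)=\frac{(s+t)V+s^2t^2}{s^2+st+t^2}.$$
Taking $s=18/23$ and $t=25/23$ gives $x=2374/12167$ and $\omega=14390/304582$. Thus $x\omega>0.0092$ and $x\omega/(1+\omega)>0.0088$.

*Upper bound.* Fix $\gamma\in(0,1)$ and an admissible $(y,z)$, and put $\mu=1-\gamma$. We first eliminate $\gamma$. Write
$$y=e^{-\theta-u},\qquad z=e^{-\theta+u},\qquad w=xe^\theta=e^\theta-2\sinh u.$$
Then $|\theta|<u$, and $0<x<y$ gives $0<w<1$. Checking at $y$ and $z$ shows that
$$\ell(V)=e^{-\mu\theta}\,\frac{\sinh\gamma u+e^\theta V\sinh\mu u}{\sinh u}.$$
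Consequently,
$$x\omega=\frac{w\,N(\gamma)}{\sinh\gamma u+w\sinh\mu u},\tag{7}$$
where
$$N(\gamma)=e^{-\gamma\theta}(1-\ell(1))\sinh u=e^{-\gamma\theta}\sinh u-e^{-\theta}\sinh\gamma u-\sinh\mu u.$$

The error formula for linear interpolation gives
$$1-\ell(1)=\gamma\mu\int_y^zH(V)V^{-1-\gamma}\,dV,$$
with a kernel $H\ge0$ independent of $\gamma$. So $N(\gamma)/(\gamma\mu)$ is a nonnegative mixture of exponentials in $\gamma$, and is convex. It is therefore at most the larger of its endpoint limits $N'(0)$ and $-N'(1)$.

For $j\ge1$, put $c_j=(u^{2j}-\theta^{2j})/(2j)!>0$, and let
$$F=\sum_jc_j=\cosh u-\cosh\theta,\qquad \nu=\frac1F\sum_j\frac{c_j}{2j+1}\in(0,1/3].$$
Since $\theta\nu F=\theta\sinh u/u-\sinh\theta$, differentiation gives
$$N'(0)=uF(1-\theta\nu),\qquad -N'(1)=uFe^{-\theta}(1+\theta\nu).$$
Hence $N(\gamma)\le\gamma\mu\,uF\Theta$, where $\Theta=\max\{1-\theta\nu,\ e^{-\theta}(1+\theta\nu)\}$.

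The denominator in (7) is at least $u(\gamma+\mu w)$, which by Cauchy–Schwarz is at least $u\gamma\mu(1+\sqrt w)^2$. Moreover, $w/(1+\sqrt w)^2\le(1+8w)/27$, because
$$(1+8q^2)(1+q)^2-27q^2=(2q-1)^2(2q^2+6q+1).$$
It thus suffices to prove
$$(1+8w)F\Theta\le\frac{27}{100}.\tag{8}$$

**Case 1: $\theta\le0$.** Put $s=\sinh u$ and $q=|\theta|/s<1$. Then $s\le(1-w)/2$, so $\Theta\le e^{|\theta|}\le e^{q/2}$. Also,
$$F=\frac{s^2-\sinh^2\theta}{\cosh u+\cosh\theta}\le\frac{s^2(1-q^2)}2.$$
We have $(1-q^2)e^{q/2}\le e^{q/2-q^2}\le e^{1/16}$ and $(1+8w)(1-w)^2\le27/16$. The left side of (8) is therefore at most $27e^{1/16}/128<0.23$.

**Case 2: $\theta\ge\ln2$.** Put $G=e^{-\theta}\le1/2$. Here $\Theta\le1$, and
$$F=(\sinh u-\sinh\theta)\tanh\frac{u+\theta}2=\frac{G-w}2\cdot\frac{1-y}{1+y}.$$
Since $y=G^2/z<1/4$, we have $z<5/4$ and hence $y>4G^2/5$. Also $(1+8w)(G-w)\le(1+8G)^2/32$. So the left side of (8) is at most
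$$\frac{(1+8G)^2}{64}\cdot\frac{5-4G^2}{5+4G^2}.$$
On $(0,1/2]$, the logarithmic derivative of this expression is at least $16/5-5/3>0$. Its value at $1/2$ is $25/96<0.27$.

**Case 3: $0<\theta<\ln2$.** Put $p=e^\theta-1\in(0,1)$. Now $u<\sinh u<1$, so $c_j\le j(u^2-\theta^2)/(2j)!$. It follows that
$$\sum_jc_j\Big(\frac1{2j+1}-\frac3{10}\Big)\ge(u^2-\theta^2)\Big(\frac1{60}-\frac1{120}-\frac3{10}\sum_{j\ge3}\frac j{(2j)!}\Big)>0,$$
and so $\nu\ge3/10$. We also have $e^{-\theta}(1+\theta\nu)\le e^{-2\theta/3}\le1-\theta/3$. Using $\theta\ge2p/(2+p)$, we obtain
$$\Theta\le1-\frac{3\theta}{10}\le\frac{2+2p/5}{2+p}\le\frac1{1+p/4}.$$

Put $t=1/4-w\in(-3/4,1/4)$. Then $1+8w=3-8t$ and $2\sinh u=3/4+p+t$. From $\cosh u\le\frac49\cosh^2u+\frac9{16}$ and $\cosh\theta=1+p^2/(2+2p)$, we get
$$F\le\frac7{72}-d+\frac{(3+4p)t}{18}+\frac{t^2}9,\qquad d=\frac{(1-p)(1-2p)^2}{36(1+p)}\ge0.$$
Expanding, $\frac{27}{100}(1+p/4)-(3-8t)F$ is at least
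$$E=-\frac{13}{600}+\frac{27p}{400}+(3-8t)d-\frac23\Big(p-\frac5{12}\Big)t+\Big(1+\frac{16p}9+\frac{8t}9\Big)t^2.$$
It remains to show that $E\ge0$.

Suppose $p\ge1/3$. The last bracket is at least $25/27$. Dropping the term in $d$ and completing the square in $t$ gives
$$E\ge-\frac{13}{600}+\frac{27p}{400}-\frac3{25}\Big(p-\frac5{12}\Big)^2.$$
This concave function equals $0$ at $p=1/3$ and $1/200$ at $p=1$, so it is nonnegative between them.

Suppose $p\le1/3$. Then $d\ge(1-2p)^2/72\ge(1/3-p)/27$. Substituting the last expression for $d$ gives a lower bound on $E$ that is affine in $p$. At $p=1/3$ it is nonnegative by the previous paragraph. At $p=0$ it equals
$$\frac{83}{5400}+\frac{29}{162}\,t+\Big(1+\frac{8t}9\Big)t^2.$$
For $t\ge-3/8$, this is at least $\frac{83}{5400}-\frac38\big(\frac{29}{162}\big)^2>0$. For $-3/4\le t\le-3/8$, we have $t+8t^2/9\le-1/4<-29/162$, so the terms in $t$ have a positive sum.

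This proves (8) in all cases, and hence $\delta(\gamma)\le1/100$. □
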